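\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Risk{\operatorname{Risk}}
\newcommand\RSS{\mathrm{RSS}}
\newcommand\maG{\mathcal{G}}
\newcommand\con{\textnormal{\textsc{con}}}
\newcommand\lin{\textnormal{\textsc{lin}}}
\newcommand\pcon{\textnormal{\textsc{pcon}}}
\newcommand\plin{\textnormal{\textsc{plin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Does RaFFLE Learn a Linear Function?\\ A Dichotomy for Block Designs and a Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RaFFLE is a random forest of linear model trees, designed to be efficient on linear data. Its known fast rate relies on extra rules that stop the splitting early. We study it without these rules, with fixed minimal node sizes, on exactly linear data with Gaussian noise. Suppose the $p$ features form independent copies of a bounded, nondegenerate block with bounded marginal densities. We prove that RaFFLE can be tuned to learn linear functions from polynomially many cases if and only if the regression of each feature on each other feature is affine. When this condition fails, however slightly, there is a linear function on which the forest is asymptotically no better than a constant for all $n\le\exp(p^{1/14})$. This holds for every penalty, depth, number of trees and fixed fraction of sampled features. The positive direction uses a larger penalty than is customary. In fixed dimension, for quadratic regression with the squares supplied as features, the worst-case risk is at least of order $n^{-8/(p+7)}$ up to logarithms, for all customary penalties and without feature sampling. Least squares attains $p/n$ in both settings.
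\end{abstract}

\noindent{\it Keywords:} Curse of Dimensionality; Greedy Algorithms; Linear Model Trees; Lower Bounds; Random Forests.

\section{Introduction}

The trees in a classical random forest \citep{breiman} are piecewise constant, so they need many leaves to follow a linear trend in several variables. Linear model trees are meant to remove this weakness. In the approach of \citet{friedman}, each node fits a piecewise linear function of one feature and hands the residuals to its children. The PILOT algorithm \citep{pilot} can also fit a line without splitting, and chooses between these options by a BIC criterion. Repeated linear fits amount to $L^2$ boosting \citep{buhlmann}, so a PILOT tree is able to carry out a multiple regression in its root. RaFFLE \citep{raffle} is a random forest of such trees, with strong benchmark results.

The main theoretical argument for both methods is a rate $\log(n)/n^\delta$ on linear data, with an exponent that does not depend on the dimension. It is proved under Condition~1 of \citet{raffle}, which forbids splitting a node with fewer than $n^\delta$ cases, or with a volume or a feature variance below a fixed threshold. The RaFFLE algorithm has no thresholds on volume or variance, and it is run with minimal node sizes of 5 and 10. It is then up to the BIC to recognize that the data are linear. In this paper we ask whether it does.

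The answer depends on the distribution of the features. A node sees the response through one feature at a time. When features depend nonlinearly on each other, a linear function looks curved from that viewpoint, and a large node prefers to split. A few such features can keep a tree splitting until its nodes are too small to estimate the remaining coefficients. We prove three results, all for Gaussian noise and fixed minimal node sizes.
\begin{enumerate}
\item Let the features form independent copies of a block, as in Section~\ref{sec:design}. If one feature has a nonlinear regression on another, there is a linear function on which RaFFLE does asymptotically no better than a constant for all $n\le\exp(p^{1/14})$. No penalty, depth limit, number of trees or fixed fraction of sampled features prevents this (Theorem~\ref{thm:high}).
\item In fixed dimension the exponent of the rate can deteriorate. For a linear model in the features $Z_j$ and $Z_j^2$, with $j\le d$, and one further feature, the worst-case risk is at least of order $n^{-4/(d+4)}/\log^3n$. Here all features are sampled and the penalty parameter $\alpha$ is in its usual range $[0,1]$ (Theorem~\ref{thm:fixed}).
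\item If all regressions between features are affine, then RaFFLE without depth limits or feature sampling has error $O_P(\log(n)/n)$ for fixed dimension, forest size and $\alpha\in(0,1]$. With a larger $\alpha$ its sample complexity on block designs is polynomial in $p$ (Theorem~\ref{thm:pos}).
\end{enumerate}
The first and third results together give an exact dichotomy. Its criterion is a pairwise form of the linearity condition in sliced inverse regression \citep{li}.

The closest lower bounds that we know of concern trees with constant leaves. \citet{tay} showed that honest trees which only average within leaves suffer the curse of dimensionality on additive models. This does not apply to PILOT, whose leaves inherit slopes estimated from much larger samples. \citet{tkb} proved that greedy trees and their ensembles fail on certain interactions without marginal signal. Our targets have no interactions. The idea of distracting a greedy tree with more attractive variables appears in lower bounds for Boolean functions \citep{blanc}. On the algorithmic side, \citet{clari} add lookahead to linear model trees. We are not aware of an earlier lower bound for PILOT or RaFFLE on linear data.

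Section~\ref{sec:method} specifies the algorithm and the designs. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{The RaFFLE algorithm}

We observe $n$ independent cases from $Y=f(X)+\varepsilon$. The noise $\varepsilon\sim N(0,\sigma^2)$ is independent of $X\in\mathbb R^p$, and $\sigma>0$ is fixed. Each tree receives a bootstrap sample, or a subsample without replacement of size between $n/2$ and $n$. We write $N_i$ for the multiplicity of case $i$, and count cases with multiplicity.

A node with $t$ cases draws $q$ of the $p$ features in random order. It fits several models to its residuals by least squares: a constant (\con), and for each drawn feature a line (\lin), two constants (\pcon) and two lines (\plin), the last two at every cut point. It selects the model that minimizes
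\[
 t\log(\RSS/t)+\big(1+\alpha(\nu-1)\big)\log t ,
\]
where $\nu=1,2,5,7$ respectively. Ties between features are broken by the random order. The selected fit is added to the prediction, which is then clipped to the range of the training responses. We call this a \emph{step}.

After \con{} the node is a leaf, after \lin{} it has one child with the same cases, and otherwise it is split. A node is also a leaf when the number of splits or of steps above it reaches a depth limit, which may be infinite. On new data, a feature is clipped to its training range in the node before a line is evaluated. The forest $\hat f$ is the average of $M$ trees, and
\[
 \Risk(f)=\E\|\hat f-f\|^2 ,
\]
where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$.

The algorithm requires minimal numbers of cases and of distinct values to fit a model or form a child. \emph{Throughout the paper these are fixed constants.} The parameters tuned by \citet{raffle} are $q$, the depth, and $\alpha\in[0,1]$. We allow any $\alpha\ge0$ unless stated otherwise.

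In a node, put $R=\RSS_{\con}/t$ and $\theta=\alpha\log(t)/t$, and let $\|\cdot\|_t$ be the root mean square over its cases. The \emph{gain} of a model is $\Delta=R-\RSS/t$. Its square root is a seminorm of the residual vector, bounded by $\|\cdot\|_t$. Gains under a population distribution are defined in the same way. The selection rule implies the following.
\begin{itemize}
\item[(B1)] The selected gain is at least the largest available gain minus $R(e^{6\theta}-1)$.
\item[(B2)] A selected model other than \con{} has $\RSS\le e^{-\theta}\RSS_{\con}$. If \con{} is selected, every available \lin{} model has gain at most $\theta R$.
\end{itemize}
Clipping never increases the RSS.

\subsection{Block designs}\label{sec:design}

Fix a distribution $\mu$ on $[0,1]^k$ with a nonsingular covariance matrix and bounded marginal densities. In a \emph{block design}, $X$ consists of $p/k$ independent blocks with distribution $\mu$. The decisive property is the following.

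\medskip\noindent\textbf{Condition L:} Under $\mu$, the regression $\E[X^{(l)}\mid X^{(j)}]$ is an affine function of $X^{(j)}$ for all $j$ and $l$.
\medskip

For example, consider the density
\begin{equation}\label{eq:example}
 1+\epsilon\,(2x_1-1)(6x_2^2-6x_2+1)\quad\text{on }[0,1]^2,\qquad 0\le\epsilon\le1/2 .
\end{equation}
The features are uniform and uncorrelated, but Condition~L holds only for $\epsilon=0$. Conditionally on any hyperrectangle, the correlation matrix of $X$ has eigenvalues at least $1/3$. So this design satisfies Condition~2 of \citet{raffle}, uniformly in $p$.

The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on quantities that are held fixed, such as $\mu$ and $\sigma$.

\section{Theoretical results}\label{sec:theory}

\subsection{Preliminary lemmas}\label{sec:tools}

When Condition~L fails, some linear function makes a split more attractive than every linear fit.

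\begin{lemma}\label{lem:decoy}
If $\mu$ violates Condition~L, there is an affine function $g$ with mean zero under $\mu$, and a \plin{} model whose population gain $G_1$ on $g$ exceeds the largest population \lin{} gain $G_0$ on $g$.
\end{lemma}

We call this model the \emph{key split}. Cuts near the edge of a node cannot have such an advantage.

\begin{lemma}\label{lem:end}
Under any distribution, let a feature $x$ and a response $g$ satisfy $|x|,|g|\le C_0$ and $\Var x\ge c_0$. There are $u_1,C>0$, depending only on $c_0$ and $C_0$, such that $0\le\Delta_{\plin}-\Delta_{\lin}\le Cu$ whenever one side of the cut has probability $u\le u_1$.
\end{lemma}

The third lemma limits what can be learned about coefficients when all responses are known, but the corresponding features are seen in only a few cases. It spares us any analysis of the lower part of a tree, where the steps are driven by noise.

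\begin{lemma}\label{lem:info}
Let $s$ be uniform on $\{-1,1\}^m$ and let $H_1,\dots,H_n$ be i.i.d., with $s$, $H$ and $\varepsilon$ independent. Put $O_i=W_s(H_i)+\varepsilon_i$, where $W_s(H_1)$ has the same distribution for every $s$, with mean $0$ and variance $w^2$. Let $\maG$ be generated by $O_1,\dots,O_n$ and by variables independent of $(s,H,\varepsilon)$. For a $\maG$-measurable set $I$ of cases, put $\bar s=\E[s\mid\maG,(H_i)_{i\in I}]$.
\begin{itemize}
\item[(a)] If $\#I\le t$, then $\E|\bar s|^2\le t\,(w^2+\E\max_iO_i^2)/\sigma^2$.
\item[(b)] If $I$ is independent of $(s,H,\varepsilon)$, then $\E|\bar s|^2\le w^2\,\E[\#I]/\sigma^2$.
\end{itemize}
\end{lemma}

\subsection{A lower bound in growing dimension}\label{sec:high}

Suppose that $\mu$ violates Condition~L, and let $g$ be as in Lemma~\ref{lem:decoy}. Set
\[
 \ell=p^{1/14},\qquad D=\lceil\ell^{9/8}\rceil,\qquad a=\ell^{-5/8},\qquad m=\lfloor(p/k-D)/2\rfloor .
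\]
The first $D$ blocks are called \emph{decoys} and the others \emph{weak}. We form $m$ disjoint pairs of weak blocks, and let $x_l$ and $x_l'$ be the first features of the two blocks in pair $l$. With $b$ chosen so that $\|W\|=1$, define
\begin{equation}\label{eq:fp}
 f_p(x)=a\sum_{\text{decoys }B}g(x_B)+W(x),\qquad W(x)=b\sum_{l=1}^m(x_l-x_l') .
\end{equation}
This function is affine, $b^2$ is of order $1/p$, and $\Var f_p(X)\to1$. The decoys carry a vanishing share of the variance. But each of them offers a larger gain than any weak feature, and there are enough of them to use up the sample.

\begin{lemma}\label{lem:starve}
Fix $q_0\in(0,1]$. Let $f=f_p$, $n\le e^\ell$, $q\ge q_0p$ and $\alpha\ge0$. For large $p$, with probability at least $1-Ce^{-\ell}$, no node of a given tree with at least $\ell^{11}$ cases selects a model on a weak feature.
\end{lemma}

Averaging can reduce the variance of trees, but it cannot increase their expected inner product with $W$. Lemmas~\ref{lem:info} and~\ref{lem:starve} show that this inner product is small, which gives our main result.

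\begin{theorem}[Failure on linear data]\label{thm:high}
Consider a block design that violates Condition~L, and fix $q_0\in(0,1]$. For all large $p$, the affine function \eqref{eq:fp} satisfies
\[
 \Risk(f_p)\ge1-Cp^{-1/28}
\]
for every $n\le\exp(p^{1/14})$, every $\alpha\ge0$, $q\ge q_0p$ and $M\ge1$, and all depth limits.
\end{theorem}

The best constant has risk $1+o(1)$, while least squares has error $O_P(p/n)$ when $p=o(n)$. The theorem applies for instance to $n=p^{100}$ and the design \eqref{eq:example} with any fixed $\epsilon>0$.

\begin{remark}
The proof only needs $g$ to be bounded and centered, with $G_1>G_0$. So the conclusion also holds for independent uniform features with $g(x)=(x-1/2)^2-1/12$. Then $f_p$ is additive, and its $L^2$ distance to a linear function tends to zero. The proof also covers a standalone PILOT tree, since its broken line model is a submodel of \plin{} and its clipping interval is wider only by a constant factor.
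\end{remark}

\subsection{A lower bound in fixed dimension}\label{sec:fixed}

In Theorem~\ref{thm:high} each decoy is needed only once along a path. We now show that one pair of features can attract splits at every scale. Let $Z_1,\dots,Z_d$ be uniform on $[1,2]$ and $V$ uniform on $[-1,1]$, all independent. The $p=2d+1$ features are the $Z_j$, their squares, and $V$. Fix nonzero numbers $\gamma_j^0$ and $\omega_j^0$, and consider the linear model
\begin{equation}\label{eq:quad}
 f_b(X)=\sum_{j=1}^d\big(\gamma_j^0Z_j^2+\omega_j^0Z_j\big)+bV .
\end{equation}

The error of the current fit in direction $j$ has the form $\gamma z^2+\omega z$. A step changes only one of these two coefficients, and moves the vertex $-\omega/(2\gamma)$ into the child node. As the nodes shrink the vertex settles down, so neither coefficient tends to zero and the tree keeps splitting. In the next lemma, volumes and sides refer to the $Z$ coordinates.

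\begin{lemma}\label{lem:local}
Let $q=p$, $\alpha\in[0,1]$, $h=(\log^3(n)/n)^{1/(d+4)}$ and $b^2\le1/(nh^d)$. There is a constant $C_1$ such that for large $n$, a given tree has the following properties with probability at least $1-n^{-2}$. No node of volume at least $h^d$ selects a model on $V$. On every path, the first node of volume below $h^d$, if there is one, has all sides at most $C_1h$.
\end{lemma}

\begin{theorem}[Curse of dimensionality]\label{thm:fixed}
In the model \eqref{eq:quad}, let $q=p$. For all large $n$, every $\alpha\in[0,1]$ and $M\ge1$, and all depth limits,
\[
 \sup_{|b|\le1}\Risk(f_b)\ \ge\ c\,\frac{n^{-4/(d+4)}}{\log^3n}\ =\ c\,\frac{n^{-8/(p+7)}}{\log^3n}\,.
\]
\end{theorem}

The rate $n^{-4/(d+4)}$ is the minimax rate for an arbitrary twice differentiable function of $d$ variables \citep{stone}. So RaFFLE pays the full nonparametric price, although the model is linear in the features it was given.

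\subsection{The converse and the dichotomy}\label{sec:pos}

Under Condition~L the BIC does recognize linear data.

\begin{theorem}\label{thm:pos}
Consider a block design that satisfies Condition~L. Let $q=p$ and impose no depth limits. The following hold uniformly over affine $f$ with $\Var f(X)\le2$.
\begin{itemize}
\item[(a)] For fixed $p$, $M$ and $\alpha\in(0,1]$, the probability that some tree splits tends to zero, and $\|\hat f-f\|^2=O_P(\log(n)/n)$.
\item[(b)] There is a constant $\delta>0$, not depending on $p$, such that $\alpha=n^{1-\delta}$ gives $\Risk(f)\le Cp\,n^{-\delta}\log n$ for all $p$, $M$ and $n\ge2$.
\end{itemize}
\end{theorem}

Combining Theorems~\ref{thm:high} and~\ref{thm:pos}(b) yields the characterization.

\begin{corollary}[Dichotomy]
Fix a block distribution $\mu$, the noise level, the minimal node sizes and $q_0\in(0,1]$. The following are equivalent.
\begin{itemize}
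\item[(i)] There are sample sizes $n$ bounded by a polynomial in $p$, and choices of $\alpha\ge0$, $q\ge q_0p$, $M$ and the depth limits, for which the maximal risk over affine $f$ with $\Var f(X)\le2$ tends to zero as $p\to\infty$.
\item[(ii)] The distribution $\mu$ satisfies Condition~L.
\end{itemize}
\end{corollary}

\section{Conclusions}\label{sec:concl}

Having linear fits available does not make a greedy forest efficient on linear data. With fixed minimal node sizes, RaFFLE can be tuned to be efficient on a block design exactly when its features have affine regressions on each other. This does not contradict the rate of \citet{raffle}. It shows that their Condition~1 is an essential part of the method, since it protects the linear fits from being crowded out by splits. In practice this suggests letting the minimal leaf size grow with $n$ and $p$, or fitting a global linear model before growing the trees, as in \citet{zhang}.

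The results have limits. They are asymptotic, and the exponent $1/14$ has not been optimized. Theorem~\ref{thm:fixed} is a worst-case bound in which one coefficient depends on $n$. Theorem~\ref{thm:pos}(b) uses $\alpha>1$, and we have not proved a polynomial sample bound under Condition~L for $\alpha\le1$. It would also be interesting to know whether Theorem~\ref{thm:high} extends to all $n\le e^{cp}$.

\bigskip
\noindent{\Large\bf Appendix}

\section*{A. Proofs for Section~\ref{sec:tools}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:decoy}]
Let $X\sim\mu$ have covariance $\Sigma$, and let the regression of some feature on $X^{(j)}$ be nonlinear. If $v$ is the $j$-th column of $\Sigma^{-1}$, then $v^\top X$ is correlated with $X^{(j)}$ only. For all nearby $v$, the largest \lin{} gain on $v^\top X$ is therefore attained at feature $j$. The vectors $v$ for which $\E[v^\top X\mid X^{(j)}]$ is affine form a proper subspace. Take a nearby $v$ outside it, and let $g(x)=v^\top(x-\E X)$.

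The residual $r$ of the \lin{} fit on feature $j$ has $\E[r\mid X^{(j)}]\ne0$. So $\E[r\,1\{X^{(j)}\le z\}]\ne0$ for some $z$. Both sides of this cut have positive probability, and \plin{} at $z$ strictly improves on \lin.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:end}]
For small $u$, the variance of $x$ on the larger side is at least $c_0/2$. The least squares line on that side is thus bounded by a constant on $[-C_0,C_0]$. Using this line on both sides gives a mean squared error at most $Cu$ above that of \plin. The lower bound holds because \lin{} is a submodel of \plin.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:info}]
The assumptions imply that $s$ is independent of $\maG$. Let $Q$ be the distribution of $H_1$ and $\phi(x)=e^{-x^2/(2\sigma^2)}$. Given $\maG$ and $s$, the $H_i$ are independent, with densities
\[
 \frac{\phi(O_i-W_s(\cdot))}{\int\phi(O_i-W_s)\,dQ}\ \le\ \exp\Big(\frac{O_i^2+w^2}{2\sigma^2}\Big)
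\]
with respect to $Q$. The bound is Jensen's inequality applied to the denominator. The Kullback--Leibler divergence $K(O_i)$ of this distribution from $Q$ does not depend on $s$, and is at most $(O_i^2+w^2)/(2\sigma^2)$. Moreover, $\E K(O_i)$ is the mutual information of a Gaussian channel with input variance $w^2$, so it is at most $w^2/(2\sigma^2)$.

Let $J$ be the conditional mutual information of $s$ and $(H_i)_{i\in I}$ given $\maG$. Mutual information is at most the average divergence from any fixed distribution, so $J\le\E\sum_{i\in I}K(O_i)$. On the other hand, $J$ is the expected divergence of the posterior of $s$ from the uniform distribution. This divergence is at least the sum of the divergences of the $m$ marginals, which is at least $|\bar s|^2/2$ by Pinsker's inequality. Hence $\E|\bar s|^2\le2\E\sum_{i\in I}K(O_i)$, and both claims follow.
\end{proof}

\section*{B. Proofs for Section~\ref{sec:high}}

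We use a standard inequality for random permutations. Let $y_1,\dots,y_N$ sum to zero, with $|y_i|\le K$ and $N\ge4$. For a unit vector $\varphi$ and a uniform permutation $\pi$,
\begin{equation}\label{eq:perm}
 P\Big(\Big(\sum_i\varphi_iy_{\pi(i)}\Big)^2>CK^2x\Big)\le4e^{-x}.
\end{equation}
Indeed, consider the sum over $i\le N'=\lceil N/2\rceil$, which has mean zero, and reveal the $\pi(i)$ in turn. The $i$-th martingale increment is
\[
 (y_{\pi(i)}-\bar y_i)\Big(\varphi_i-\frac1{N-i}\sum_{i<l\le N'}\varphi_l\Big),
\]
where $\bar y_i$ is the mean of the values not revealed before step $i$. Its absolute value is at most $2K(|\varphi_i|+3/\sqrt N)$. Azuma's inequality, applied to both halves of the sum, gives \eqref{eq:perm}.

Below we write $Y^*=\max_i|Y_i|$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:starve}]
Call a node \emph{large} if $t\ge\ell^{11}$. A block is \emph{unused} in a node if no step above it selected one of its features. Put $L=\lceil2\ell^{7/2}\rceil$ and $\theta_0=\ell^{-5/2}$.

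The response is centered and sub-Gaussian with a bounded parameter, and $n\le e^\ell$. Therefore $Y^*\le C\sqrt\ell$ and $\max_iN_i\le\ell$ outside an event of probability $Ce^{-\ell}$. Because of the clipping, all residuals are then at most $C\sqrt\ell$ in absolute value, and $R\le C\ell$ in every node.

\medskip\noindent\emph{Step 1: a finite description of the paths.}
A \emph{record} consists of an initial constant, two clipping levels, at most $L$ steps, and a final centering constant. Each step names a feature, says how many of the current cases with the smallest or the largest values of that feature are kept, and gives the values of a line at the two extreme kept cases. All real numbers in a record are multiples of $e^{-\ell}$ in $[-e^\ell,e^\ell]$. There are at most $\exp(C\ell^{9/2})$ records.

A record determines a set of cases and predictions for them. These depend only on the multiplicities and on the features that it names. The fitted values of an actual step are at most $C\sqrt{n\ell}\le e^\ell$ in absolute value, and clipping is 1-Lipschitz. So for each node with at most $L$ steps above it, some record names the same features, gives the same cases, and gives the same predictions up to $(2L+2)e^{-\ell}$. This error is negligible below.

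\medskip\noindent\emph{Step 2: uniform estimates.}
Outside an event of probability $Ce^{-\ell}$, every large node with at most $L$ steps above it has three properties.
\begin{itemize}
\item[(i)] $R\ge\sigma^2/9$.
\item[(ii)] Let $B$ be an unused block and $f_B$ its term in $f_p$. On the residuals minus $f_B$, every model on a feature of $B$ has gain at most $C\ell^{-7/2}$.
\item[(iii)] For any fixed finite list of bounded functions on $[0,1]^k$, their node averages on every unused block are within $o(1)$ of their means under $\mu$.
\end{itemize}
It suffices to prove these for one record and one block, with failure probability at most $\exp(-C'\ell^{9/2})$ for a sufficiently large $C'$.

For (i), condition on the features and multiplicities. The residuals of the record, after subtracting its centering constant, are independent. Each exceeds $\sigma/2$ in absolute value with probability at least $0.6$. By Hoeffding's inequality, at least half of the $t$ cases do so, except with probability $e^{-ct/\ell}\le e^{-c\ell^{10}}$.

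For (ii) and (iii), condition on the multiplicities, the noise and all blocks except $B$. This fixes the cases of the record, and their values in block $B$ remain i.i.d. Hoeffding's inequality gives (iii).

The conditioning also fixes the vector $u$ of residuals minus $f_B$, centered so that $\sum_iN_iu_i=0$. We only need records with $\max_i|u_i|\le C\sqrt\ell$. For a given feature and cut, the gain of $u$ is at most
\[
 \frac1t\sup_\varphi\frac{(\sum_iN_iu_i\varphi_i)^2}{\sum_iN_i\varphi_i^2}\ \le\ \frac1t\sup_\varphi\frac{(\sum_iN_iu_i\varphi_i)^2}{\sum_i\varphi_i^2}\,.
\]
Here the sums run over the distinct cases of the node, and $\varphi$ ranges over the \plin{} space, which has dimension at most four. Given the sorted values of the feature, their assignment to the cases is a uniform permutation. Apply \eqref{eq:perm} to an orthonormal basis of this space, with $y_i=N_iu_i$, $K=C\ell^{3/2}$ and $x=C\ell^{9/2}$, and take a union bound over features and cuts. The gain is at most $C\ell^{15/2}/t\le C\ell^{-7/2}$, which is (ii).

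\medskip\noindent\emph{Step 3: gains of unused blocks.}
Recall that $a^2=\ell^{-5/4}$, that $b^2\le C\ell^{-14}$, and that the square root of a gain is a seminorm. By (ii), (iii) and Lemma~\ref{lem:end}, there is a constant $u_0>0$ such that the nodes of Step~2 satisfy the following.
\begin{itemize}
\item Every model on an unused weak block has gain at most $C\ell^{-7/2}$.
\item The key split of an unused decoy respects the minimal node sizes, and has gain at least $(G_1-o(1))a^2$.
\item On an unused decoy, every \lin{} model, and every split with a fraction below $u_0$ of the cases on one side, has gain at most $\big((G_0+G_1)/2+o(1)\big)a^2$.
\end{itemize}

There are at most $(L+1)n$ nodes with at most $L$ steps above them. If such a node has at least $D/2$ unused decoys, the conditional probability that it draws none of their key features is at most $(1-q_0)^{D/2}$. As $D/\ell\to\infty$, this happens nowhere, outside an event of probability $e^{-\ell}$.

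\medskip\noindent\emph{Step 4: induction along a path.}
We claim that every large node has fewer than $L$ steps above it and selects no weak feature. Moreover, if it has children, its step multiplies the RSS by at most $e^{-\theta_0}$. Finally, if $\theta\le\theta_0$, a step on an unused decoy is a split with at least a fraction $u_0$ on each side.

Assume this for the ancestors of a large node. Then Steps~2 and~3 apply to it, so its RSS is at least 1. The RSS of the root is below $e^{3\ell/2}$. Hence there are at most $3\ell/(2\theta_0)<L$ steps above the node. If a depth limit has been reached, there is nothing more to prove.

Suppose $\theta>\theta_0$. A model on a weak feature has $\Delta/R\le C\ell^{-7/2}=o(\theta_0)$, so by (B2) it is not selected. The decrease of the RSS also follows from (B2).

Suppose $\theta\le\theta_0$. Since $\log(t)/t$ decreases in $t$, all ancestors have $\theta\le\theta_0$ too. Each first use of a decoy has therefore multiplied the number of cases by at most $1-u_0$. So at most $\ell/u_0\le D/2$ decoys have been used, and the key split of an unused one is available. As $R\theta\le C\ell^{-3/2}=o(a^2)$, (B1) shows that the selected gain is at least $(G_1-o(1))a^2$. By Step~3 this excludes weak features, as well as \lin{} models and unbalanced splits on unused decoys. It also gives $\Delta/R\ge c\ell^{-9/4}\ge\theta_0$, which completes the induction.
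\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:high}]
For $s\in\mathbb R^m$ put $W_s=b\sum_ls_l(x_l-x_l')$, so that $\|W_s\|^2=|s|^2/m$. For $s\in\{-1,1\}^m$, replacing $W$ by $W_s$ amounts to swapping some pairs of blocks. This changes neither the distribution of $W_s(X)$ nor the risk. We may therefore take $s$ uniformly at random.

Attach a random ordered sample of features in advance to every possible position in a tree. Define a modified tree $\tilde f$ that uses the same randomness, but ignores the weak features in large nodes. By Lemma~\ref{lem:starve}, it equals the actual tree outside an event of probability $Ce^{-\ell}$. Both trees are bounded by $Y^*$, and $\E(Y^*)^2\le C\ell$.

Let $H_i$ be the weak features of case $i$. Let $\maG$ be generated by the $O_i=W_s(H_i)+\varepsilon_i$, the decoy features and the randomness of the algorithm. The responses are $\maG$-measurable, and so are all steps of $\tilde f$ in large nodes.

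Fix the decoy coordinates $z$ of a test point. Let $I$ be the set of cases in the first node on its path that is not large, or the empty set if there is no such node. Then $I$ is $\maG$-measurable and $\#I\le\ell^{11}$. The function $\tilde f(z,\cdot)$ of the weak coordinates is determined by $\maG$ and $(H_i)_{i\in I}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:info}(a),
\[
 \E\langle\tilde f(z,\cdot),W_s\rangle=\E\langle\tilde f(z,\cdot),W_{\bar s}\rangle
 \le\Big(\E(Y^*)^2\,\frac{\E|\bar s|^2}{m}\Big)^{1/2}
 \le C\Big(\frac{\ell\cdot\ell^{12}}{\ell^{14}}\Big)^{1/2}=C\ell^{-1/2}.
\]
Integrate over $z$. Passing to the actual tree adds at most $C(\ell e^{-\ell})^{1/2}$. Averaging over the trees then gives $\E\langle\hat f,W_s\rangle\le C\ell^{-1/2}$. Since $\langle f,W_s\rangle=\|W_s\|=1$, we conclude that
\[
 \Risk(f_p)\ge\big(\E\langle f-\hat f,W_s\rangle\big)^2\ge1-C\ell^{-1/2}.\qedhere
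\]
\end{proof}

\section*{C. Proofs for Section~\ref{sec:fixed}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
\emph{Step 1: one population step.}
Let $z$ be uniform on $I=[z_0,z_0+\lambda]\subset[1,2]$, and let $e(z)=\gamma z^2+\omega z$ with $\gamma\omega\ne0$. Write $z=z_0+\lambda\xi$. Each of the features $z$ and $z^2$ is an affine function of $\xi+\tau\xi^2$, with $\tau=0$ and $\tau=\lambda/(2z_0)$ respectively. Modulo affine functions of that feature, $e$ equals $\gamma\lambda^2\xi^2$ in the first case and $-\omega\lambda^2\xi^2/(2z_0)$ in the second.

Let $\Psi(\tau,u)$ be the mean squared error of the \plin{} fit of $\xi^2$ on the feature $\xi+\tau\xi^2$, with the cut at $\xi=u$. It is continuous on $[0,1/2]\times[0,1]$, where Lemma~\ref{lem:end} handles $u\in\{0,1\}$. These two values correspond to \lin.

We have $\Psi(\tau,1/2)<\Psi(\tau,0)$. Otherwise the \lin{} residual would be orthogonal to the constants and to a strictly increasing function on each half of $[0,1]$. It would then change sign at least four times, which is impossible for a nonzero polynomial of degree at most two. By compactness there is an absolute constant $u_0>0$ such that $\Psi(\tau,u)\ge\Psi(\tau,1/2)+c$ whenever $u\notin[u_0,1-u_0]$.

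For $u\in[u_0,1-u_0]$, the two slopes of the \plin{} fit of $e$ on $z$ differ by $|\gamma|\lambda$. So this fit beats \pcon{} at the same cut by at least $u_0^3\gamma^2\lambda^4/48$. Call a model \emph{regular} if it is a \plin{} model with $u\in[u_0,1-u_0]$. We have shown:
\begin{equation}\label{eq:gap}
 \text{every other model is beaten by a regular one by at least }c\min(\gamma^2,\omega^2)\lambda^4 .
\end{equation}

A \plin{} step leaves one of $\gamma$ and $\omega$ unchanged. On each child interval, the new error is uncorrelated with a strictly increasing function, so it is not strictly monotone. Hence the new vertex $-\omega/(2\gamma)$ lies in that child interval.

\medskip\noindent\emph{Step 2: a good event.}
For large $n$, the following hold with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(i)] $\max_iN_i\le C\log n$ and $Y^*\le C\sqrt{\log n}$. The range of the responses contains any prescribed fixed interval.
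\item[(ii)] Consider any box in $(Z,V)$ of probability at least $h^d/\log n$. Its empirical probability is $1+o(1)$ times the true one. After rescaling it to a unit cube, its empirical moments of degree at most four are within $o(1)$ of the true ones.
\item[(iii)] In every box, the projection of $\varepsilon$ on every \plin{} space has sum of squares at most $C\log^2n$.
\end{itemize}
Part (i) follows from binomial and Gaussian tails. Part (ii) follows from Bernstein's inequality and a polynomial grid of boxes, because $nh^d$ exceeds a positive power of $n$. For (iii), condition on the features and multiplicities. There are polynomially many such spaces. If $\sum_iN_i\varphi_i^2=1$, then $\sum_iN_i\varphi_i\varepsilon_i$ is Gaussian with variance at most $\sigma^2\max_iN_i$, so a union bound applies.

\medskip\noindent\emph{Step 3: induction along a path.}
Consider a node whose ancestors all have volume at least $h^d$. Let its sides be $I_j$, with lengths $\lambda_j$, and put $\Lambda=\max_j\lambda_j$. We claim that all earlier steps were regular steps on some $Z_j$ or $Z_j^2$, with no clipping, and that the residuals are
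\[
 \text{constant}+\sum_je_j(Z_j)+bV+\varepsilon,\qquad e_j(z)=\gamma_jz^2+\omega_jz,\qquad C_2^{-1}\le|\gamma_j|,|\omega_j|\le C_2 .
\]
Moreover, if direction $j$ has been split, the vertex of $e_j$ is within $\lambda_j/4$ of $I_j$. The constant $C_2$ is determined below by $u_0$ and the initial coefficients alone.

Suppose this holds in a node of volume at least $h^d$ that has not reached a depth limit. Then $\Lambda\ge h$, and $e_j$ oscillates by at most $C\lambda_j^2$ on $I_j$. By (iii) and the bound on $b$, every gain on $bV+\varepsilon$ is at most $C\log^2(n)/(nh^d)=o(\Lambda^4)$.

After centering, $\Lambda^{-2}\sum_je_j$ is a quadratic polynomial in the rescaled coordinates, with bounded coefficients. So by (ii), the empirical gains of the residuals are within $o(\Lambda^4)$ of the population gains of $\sum_je_j$, for \lin{} and for cuts at relative positions bounded away from 0 and 1. Lemma~\ref{lem:end} extends this to all \plin{} cuts, and \pcon{} never has a larger gain than \plin{} at the same cut. By independence, the population gains on $V$ vanish, and those in direction $j$ are the gains of $e_j$.

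We also have $R\theta\le C\log^2(n)/(nh^d)=o(\Lambda^4)$. By (B1), the selected gain is within $o(\Lambda^4)$ of the largest one. By \eqref{eq:gap}, the largest gain is at least $c\Lambda^4$, whereas gains in direction $j$ are at most $C\lambda_j^4+o(\Lambda^4)$. The selected model is therefore in a direction $j$ with $\lambda_j\ge c_3\Lambda$, for some constant $c_3>0$. Applying \eqref{eq:gap} again shows that it is regular.

By (ii) and (iii), its fitted slopes differ from the population slopes by $o(\Lambda^2/\lambda_j)=o(\lambda_j)$. So the new vertex is within $o(\lambda_j)$ of the child interval, as required. The new prediction is bounded by a constant, so by (i) it is not clipped.

It remains to bound the coefficients. The first step in direction $j$ keeps one coefficient and puts the vertex in $[1/2,3]$. This bounds both coefficients above and below in terms of $\gamma_j^0$ and $\omega_j^0$. A later step keeps one coefficient and moves the vertex by at most $2\lambda_j$. It thus changes $\log|\gamma_j|$ and $\log|\omega_j|$ by at most $4\lambda_j$. Each step multiplies $\lambda_j$ by at most $1-u_0$, so these changes add up to at most $4/u_0$. This determines $C_2$ and closes the induction.

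Finally, $\Lambda$ does not increase along a path, and each new side has length at least $u_0c_3\Lambda$. All sides of a node are therefore comparable, which gives the bound $C_1h$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
Let $b=sb_0$ with a uniform sign $s$ and $b_0^2=c_4/(nh^d)$, where $c_4\le1$. Modify each tree as follows. It ignores $V$ in nodes of volume at least $h^d$. It also stops at the first smaller node if that node has a side longer than $C_1h$. By Lemma~\ref{lem:local} and the inequalities of Jensen and Cauchy--Schwarz, the modified forest $\tilde f$ satisfies $\E\|\tilde f-\hat f\|^2\le C\log(n)/n$.

Apply Lemma~\ref{lem:info}(b) with $H_i=V_i$ and $W_s(v)=sb_0v$. Let $\maG$ include the $Z$ coordinates of all cases and the randomness of all trees. For a fixed $z$, let $I$ consist of the cases whose $Z$ coordinates are all within $C_1h$ of those of $z$. Then $\E[\#I]\le n(2C_1h)^d$, so $\E\bar s^2\le1/2$ if $c_4$ is small enough.

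The function $\tilde f(z,\cdot)$ is determined by $\maG$ and $(V_i)_{i\in I}$. So is the slope $\tilde b(z)$ of its projection on $V$. Hence
\[
 \E(\tilde b(z)-sb_0)^2\ge b_0^2\,(1-\E\bar s^2)\ge b_0^2/2 .
\]
As $\Var V=1/3$, we obtain $\E\|\tilde f-f_b\|^2\ge b_0^2/6$. For at least one sign, the risk of $\hat f$ is therefore at least $b_0^2/12-C\log(n)/n$. The result follows from $b_0^2\ge c_4n^{-4/(d+4)}/\log^3n$.
\end{proof}

\section*{D. Proofs for Section~\ref{sec:pos}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pos}]
Shifting the response shifts the prediction, so assume $\E f(X)=0$. We work in the root of one tree, where $n/2\le t\le n$. Let $P_{j,z}$ be the empirical projection on the \plin{} space of feature $j$ with cut $z$.

\medskip\noindent\emph{Step 1: scanning the cuts.}
Let $U$ be $\varepsilon$ or one of the variables $U_{lj}=X^{(l)}-\E[X^{(l)}\mid X^{(j)}]$. We claim that
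\begin{equation}\label{eq:scan}
 P\Big(\sup_z\,t\|P_{j,z}U\|_t^2>y\Big)\le\frac{C\log n}{y^2}+\frac Cn\,.
\end{equation}
Sort the distinct cases by their values $x_i$ of feature $j$. Outside an event of probability $C/n$, there are at least $n/3$ of them and $x_2-x_1\ge n^{-3}$. Put $v_i=(1,x_i)^\top$, $S_r=\sum_{i\le r}N_iU_iv_i$ and $\Gamma_r=\sum_{i\le r}v_iv_i^\top$. A left side with $r\ge2$ distinct cases contributes at most $S_r^\top\Gamma_r^{-1}S_r$. For $r=1$ it contributes $N_1U_1^2$, which has a bounded second moment.

The determinant of $\Gamma_r$ increases from at least $n^{-6}$ to at most $n^2$. So the indices form $O(\log n)$ stretches on which it at most doubles. On a stretch ending at $r'$ we have $\Gamma_r^{-1}\preceq2\Gamma_{r'}^{-1}$. Given feature $j$ and the multiplicities, $S_r$ is a sum of independent centered vectors. By Doob's inequality, the conditional second moment of $\max_rS_r^\top\Gamma_r^{-1}S_r$ over the stretch is at most
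\[
 C\Big(\sum_{i\le r'}w_iN_i^2\Big)^2\le C\sum_{i\le r'}w_iN_i^4,\qquad w_i=v_i^\top\Gamma_{r'}^{-1}v_i,\qquad\sum_{i\le r'}w_i=2 .
\]
Given the features and the set of sampled cases, the multiplicities of these cases are exchangeable. So this bound has expectation at most $C$. Summing over the stretches, treating the right side in the same way, and applying Markov's inequality gives \eqref{eq:scan}.

\medskip\noindent\emph{Step 2: two deterministic bounds.}
Suppose that the norms $\|\cdot\|_t$ and $\|\cdot\|$ of affine functions agree within a factor 2, that $\|\varepsilon\|_t\le2\sigma$, and that every affine fit has mean squared residual at least $\sigma^2/2$. By Chebyshev's inequality, this fails with probability at most $Cp^2/n$. Let $\eta$ be the maximum of $\|P_{j,z}U\|_t$ over all $j$, $z$ and $U$ as in Step~1.

Let the current prediction $F$ satisfy $\|F-A\|_t\le\zeta$, where $A$ is affine and $\|A\|\le C$. By Condition~L, the function $f-A$ equals $\sum_l\beta_lU_{lj}$ modulo affine functions of $X^{(j)}$, with $\sum_l|\beta_l|\le C\sqrt p$. Hence any split on feature $j$ has a gain that exceeds the \lin{} gain of that feature by at most $C(p\eta^2+\zeta^2)$. The penalty per case of a split exceeds that of \lin{} by at least $3\theta$. So, for $\theta\to0$,
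\begin{equation}\label{eq:nosplit}
 \text{no split is selected if }\ p\eta^2+\zeta^2=o(\theta).
\end{equation}

If \con{} is selected and $R\le C$, then by (B2) every \lin{} gain on $f-A$ is at most $C(\theta+\eta^2+\zeta^2)$. After adding the fitted constant to $A$, the squared empirical mean of $f-A$ obeys the same bound. The empirical covariance matrix is well conditioned, so then
\begin{equation}\label{eq:final}
 \|f-A\|^2\le Cp\,(\theta+\eta^2+\zeta^2).
\end{equation}

Every model has an intercept, so we may start from the mean response. The mean squared residual then stays below $C$. As long as $\zeta$ is small it stays above $\sigma^2/4$, so by (B2) there are at most $C/\theta$ steps.

\medskip\noindent\emph{Step 3: part (a).}
For fixed $p$, the successive affine fits have bounded norms, and are therefore uniformly bounded on $[0,1]^p$. With probability tending to one they lie inside the range of the responses, so $\zeta=0$. By \eqref{eq:scan}, $\eta^2=O_P(\sqrt{\log n}/n)=o_P(\theta)$. Now apply \eqref{eq:nosplit} and \eqref{eq:final} to each of the $M$ trees. Clipping the features of a test point matters only on a set of probability $O_P(1/n)$, where the error is bounded.

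\medskip\noindent\emph{Step 4: part (b).}
Let $F_i$ be the prediction after $i$ steps without a split, and $A_i$ the sum of the same fits without clipping. Put $B_0=\sigma\sqrt{\log n}/2$. With probability at least $1-C/n$ the range of the responses contains $[-B_0,B_0]$, and then
\begin{equation}\label{eq:dev}
 |F_{i+1}-A_{i+1}|\le|F_i-A_i|+(|A_{i+1}|-B_0)_+\,.
\end{equation}
If $\|F_i-A_i\|_t\le1$, then $\|A_{i+1}\|_t\le2\|Y\|_t+1$, so $\|A_{i+1}\|\le K_0$ for a constant $K_0$.

Affine functions with $\|A\|\le K_0$ are uniformly sub-Gaussian, because the blocks are independent and bounded. So there is a constant $\delta\in(0,1/28]$ such that $\|(|A|-B_0)_+\|\le n^{-4\delta}/2$ for all of them and all large $n$. The risk is always at most $C\log n$, so we may assume that $n$ is large and $p\le n^\delta$.

These affine functions are bounded by $C\sqrt p$, and have a uniform $n^{-1}$-net of size $e^{Cp\log n}$. Apply Hoeffding's inequality to the sample and then to the resample. With probability at least $1-1/n$, the empirical and true means of $(|A|-B_0)_+^2$ differ by at most $Cp^{3/2}\sqrt{\log(n)/n}\le n^{-1/3}$, uniformly in $A$. Hence $\|(|A|-B_0)_+\|_t\le n^{-4\delta}$. By \eqref{eq:scan}, $\eta\le n^{-1/4}$ except with probability $Cp^2\log(n)/n$. All exceptional events together have probability at most $n^{-1/2}$.

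With $\alpha=n^{1-\delta}$, the quantity $\theta$ is of order $n^{-\delta}\log n$. By induction, \eqref{eq:dev} keeps $F_i-A_i$ below $\zeta=Cn^{-3\delta}$ in both norms during the at most $C/\theta$ steps, and \eqref{eq:nosplit} excludes a split at each of them. By \eqref{eq:final}, the final prediction has squared error at most $Cpn^{-\delta}\log n$.

A test point has a feature outside the training range with probability at most $Cp/n$. On this event and on the exceptional events, the error is at most $Y^*+|f(X)|$. By the Cauchy--Schwarz inequality they add at most $Cn^{-1/4}\log n$ to the risk of the tree. Jensen's inequality transfers the bound to the forest.
\end{proof}

\end{document}
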